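# THE EXACT COST OF LOCAL WAVELET THRESHOLDING IN RANDOM DESIGN REGRESSION WITH STRONGLY MIXING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with a known design density, finite-variance errors independent of the design, and strong mixing coefficients at most $\gamma\exp(-cm^\theta)$. No condition is imposed on joint densities. We study rules that estimate each wavelet coefficient from the empirical coefficients of the same level within distance $b$, allowing truncation of large observations. For the uniform design and Besov balls $B^s_{p,r}$ with $2\le p<\infty$, the best mean integrated squared error of such a rule, if it also adapts to a smoother ball, has exact order
$$\left(\frac{(\ln n)^{1/\theta}}{n}\Big(1+\frac{\ln n}{b}\Big)\right)^{2s/(2s+1)},$$
provided that $b\le n^\eta$ with $\eta<\min(1,2s)/(2s+1)$. We also obtain the corresponding order for $1\le p<2$ and $s>1/p$. For $p\ge2$ and $s\ge1/2$, the block length at which these rules can remove the logarithms is $n^{1/(2s+1)+o(1)}$, against $\ln n$ in Gaussian white noise.

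2000 *Mathematics Subject Classification*: 62G08, 62G20.

## 1. Introduction

Consider $n$ consecutive observations of a stationary process $(X_i,Y_i)_{i\in\mathbb Z}$ satisfying
$$Y_i=f(X_i)+\xi_i. \tag{1}$$
The design has a known density $g$ on $[0,1]$. The errors are centred, have finite variance and are independent of the design. The strong mixing coefficients are at most $\gamma\exp(-cm^\theta)$. An estimator of $f$ is judged by its mean integrated squared error (MISE),
$$\mathbf R(\widehat f,f)=\mathbb E\int_0^1(\widehat f(x)-f(x))^2dx .$$

For this model, Chesneau [12] truncates the terms of each empirical wavelet coefficient, as in [15], and then applies hard thresholding. Over Besov balls he obtains the adaptive rate $(\ln n_\theta/n_\theta)^{2s/(2s+1)}$, where $n_\theta=n^{\theta/(\theta+1)}$. He assumes no Castellana–Leadbetter condition on joint densities, and he suggests that block thresholding might improve the rate. Our aim is to determine how much can be gained by changing the truncation, the thresholding rule and the block length.

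Some gain is to be expected, since Bernstein inequalities that lose only logarithms are available under geometric mixing [19]. Upper bounds in related models are given in [13] for multivariate wavelet estimators, in [5] for Gaussian errors and bounded joint densities, and in [17] for median-of-means estimators. Global model selection is studied in [1, 2] under $\beta$-mixing and in [11] for Gaussian errors.

The closest lower bound is due to Cai [10] and concerns Gaussian white noise. There, an adaptive term-by-term rule must lose a logarithm, and pooling about $\ln n$ coefficients is necessary and sufficient to avoid the loss (see also [9]). We know of no earlier lower bound of this kind that identifies the cost of dependence.

We introduce the class of *$b$-local rules*. It contains the estimator of [12] for $b=1$, and the usual block rules with block length $b$. For the uniform design and $2\le p<\infty$, the best adaptive rate in this class is $(\Lambda/n)^{2s/(2s+1)}$, with $\Lambda$ as follows.

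| Block length | $\Lambda$ |
|---|---|
| $1\le b\le\ln n$ | $(\ln n)^{1+1/\theta}/b$ |
| $\ln n\le b\le n^\eta$, where $\eta<\min(1,2s)/(2s+1)$ | $(\ln n)^{1/\theta}$ |
| $b\ge n^{1/(2s+1)}$ | $1$ |

Thus, for term-by-term rules, $n_\theta$ can be replaced by $n/(\ln n)^{1/\theta}$ and by nothing of larger order. Blocks of length $\ln n$ remove the usual cost of adaptation. The factor due to dependence survives even for blocks of polynomial length, although it is absent from the minimax rate.

The main step is an example. We construct a mixing design under which a *constant* regression function produces almost the same local data as a *random rough* function observed with independent data.

Section 2 lists the assumptions and Section 3 fixes the wavelet notation. Local rules are defined in Section 4. The results are stated in Section 5 and proved in Section 6.

## 2. Assumptions on the model

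The positive constants $\gamma,c,\theta,\sigma,c_*,C_*$ are known.

- The process $Z_i=(X_i,Y_i)$ is strictly stationary. For $m\ge1$,
$$\alpha_m=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\gamma\exp(-cm^\theta), \tag{2}$$
where the supremum is over $A\in\sigma(Z_i,\,i\le0)$ and $B\in\sigma(Z_i,\,i\ge m)$.
- The sequences $(\xi_i)$ and $(X_i)$ are independent, with $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2\le\sigma^2$.
- On $[0,1]$ we have $g\ge c_*$ and $|f|\le C_*$.

We write $\mathbf R^*(\widehat f,f)$ for the supremum of the MISE over all such processes with the given $f$ and $g$. We set $\mu^2=(C_*^2+\sigma^2)/c_*$.

## 3. Wavelet bases and Besov balls

Let $\{\phi_{\tau,k}\}\cup\{\psi_{j,k}:j\ge\tau,\ 0\le k<2^j\}$ be the orthonormal basis of $\mathbb L^2([0,1])$ constructed in [14], with $N$ vanishing moments. We use the following properties.

- Each $\psi_{j,k}$ is bounded by $C2^{j/2}$ and supported within distance $C2^{-j}$ of $k2^{-j}$.
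- Each $\psi_{j,k}$ is orthogonal to polynomials of degree less than $N$.
- At any point, at most $K_0$ functions of one level are nonzero.
- Away from the boundary, $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$.

Denote the coefficients of $f$ by $c_{\tau,k}$ and $d_{j,k}$, and put $d_j=(d_{j,k})_k$. Define
$$\|f\|_{s,p,r}=\|(c_{\tau,k})_k\|_{\ell^p}+\big\|\big(2^{j(s+1/2-1/p)}\|d_j\|_{\ell^p}\big)_{j\ge\tau}\big\|_{\ell^r}.$$
The ball $B^s_{p,r}(H)$ consists of the functions with $\|f\|_{s,p,r}\le H$ and $|f|\le C_*$. We work in the same range as [12]:
$$r\ge1,\qquad\text{and either}\quad 2\le p<\infty,\ 0<s<N,\quad\text{or}\quad 1\le p<2,\ 1/p<s<N. \tag{3}$$
Set $\kappa=1-(1/p-1/2)_+/s$, which lies in $(1/2,1]$, and
$$\rho_n(b)=\left(\frac{(\ln n)^{1/\theta}}{n}\Big(1+\frac{\ln n}{b^{\kappa}}\Big)\right)^{2s/(2s+1)},\qquad \eta_s=\frac{\min(1,2s)}{2s+1}.$$
Below, $\|\cdot\|$ is the Euclidean norm, and $x_A$ is the restriction of a vector $x$ to the index set $A$.

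## 4. Estimators

### 4.1. Local rules

Put $W_{i,j,k}=Y_i\psi_{j,k}(X_i)/g(X_i)$, and let $b\ge1$ be an integer. The *local data* $\mathcal D_{j,k}$ consist of

1. the empirical coefficients $n^{-1}\sum_{i=1}^nW_{i,j,l}$ with $|l-k|<b$;
2. the unordered list of those pairs $(X_i,Y_i)$ for which $|Y_i|>1/\ln n$ and $X_i$ lies in the support of one of these $\psi_{j,l}$.

**Definition.** An estimator $\widehat f$ is a *$b$-local rule* if each coefficient $\int\widehat f\psi_{j,k}$ is a measurable function of $\mathcal D_{j,k}$. This function is arbitrary and may depend on $n,j,k$. The scaling coefficients of $\widehat f$ are unrestricted.

The second item lets the rule truncate the $W_{i,j,l}$ at any height exceeding $C2^{j/2}/\ln n$. It may use several heights, or choose them from the local data. The estimator of [12] truncates at a height of order $\sqrt{n_\theta/\ln n_\theta}$ and uses only levels with $2^j\le n_\theta$, so it is $1$-local for large $n$.

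### 4.2. A block rule

Set
$$G=\big\lceil((6K_0+5)\ln n/c)^{1/\theta}\big\rceil,\qquad n_*=\lfloor n/G\rfloor,\qquad b_0=\min(b,\lceil\ln^2n\rceil).$$
Let $j_1$ be the largest integer with $2^{j_1}\le n_*/\ln^2n$. Put $\lambda_0=0$ and, for $1\le l\le b_0$,
$$x_l=3l\ln(eb_0/l)+5\ln n,\qquad T_l=\mu\sqrt{n_*/x_l},\qquad\lambda_l=\mu\sqrt{x_l/n_*}.$$
The sequence $\lambda_l$ is increasing.

Split each level $j\le j_1$ into blocks of $b_0$ consecutive indices, the last block being possibly shorter. Fix a block $B$ and write $W_i=(W_{i,j,k})_{k\in B}$. For each nonempty $A\subseteq B$, fix a $1/2$-net $\mathcal V_A$ of the unit sphere of $\mathbb R^A$ with at most $5^{|A|}$ points. For $v\in\mathcal V_A$, put
$$\widehat d(A,v)=\frac1n\sum_{i=1}^n\langle v,W_i\rangle\mathbb 1_{\{|\langle v,W_i\rangle|\le T_{|A|}\}}.$$
Let $\bar d\in\mathbb R^B$ be the minimizer of least norm of
$$z\mapsto\max_{A,v}\ |\langle v,z\rangle-\widehat d(A,v)|/\lambda_{|A|}.$$
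Choose $\widehat A\subseteq B$, possibly empty, to minimize
$$\|\bar d_{B\setminus A}\|^2+3(36\lambda_{|A|})^2. \tag{4}$$

The estimator $\widehat f_b$ has coefficients $\bar d$ on $\widehat A$ and zero on $B\setminus\widehat A$. Its coefficients above level $j_1$ vanish. Its scaling coefficients $\widehat c_{\tau,k}$ are the averages of $Y_i\phi_{\tau,k}(X_i)/g(X_i)$, truncated in the same way at $T_1$.

For $b=1$ this is the estimator of [12] with different tuning. Truncating in each direction is an idea from robust mean estimation (see [18]), and the penalty in (4) is of the type used in [6].

### 4.3. A levelwise rule

Let
$$\check d_{j,k}=\frac1n\sum_{i=1}^nW_{i,j,k}\mathbb 1_{\{|W_{i,j,k}|\le\sqrt n\}},\qquad v_j=K_1\frac{2^j+G}{n},$$
with $K_1$ as in Proposition 2 below. Following the levelwise principle of [16], the estimator $\check f_b$ keeps the whole vector $\check d_j$ when $2^j\le\min(b,2^{j_1})$ and $\|\check d_j\|^2>8v_j$. Its other levels are zero, and its scaling coefficients are the $\widehat c_{\tau,k}$.

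In both constructions, the truncation heights are at least a constant times $2^{j_1/2}$. Hence $\widehat f_b$ and $\check f_b$ are $b$-local for large $n$. Neither depends on $s,p,r,H$.

## 5. Results

All statements hold under the assumptions of Section 2, for $n$ large enough. Neither the constants nor the required size of $n$ depend on $b$.

### 5.1. Auxiliary results

**Proposition 1.** *For each block $B$, with probability at least $1-Cn^{-4}$,*
$$\|(\bar d-d_j)_A\|\le36\lambda_{|A|}\quad\text{for all }A\subseteq B.$$
*Moreover, $\mathbb E(\widehat c_{\tau,k}-c_{\tau,k})^2\le C\ln n/n_*$.*

**Proposition 2.** *For $2^j\le n$, let $S_j=2\|\check d_j-\mathbb E\check d_j\|^2+2\mu^42^j/n$. There is a constant $K_1$, depending only on the basis and the constants of Section 2, such that*
$$\|\check d_j-d_j\|^2\le S_j,\qquad\mathbb ES_j\le K_1\frac{2^j+G}{n},\qquad\mathbb V(S_j)\le C\frac{G^32^j}{n^2}.$$

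The next proposition is the example behind the lower bound. Let
$$a=\min(\sigma,\ C_*/2,\ 2^{-\tau/2}H/2).$$
The constant function $a$ satisfies $\|a\|_{s,p,r}\le H/2$ for all $s,p,r$. Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that vanishes outside the interval supporting $\psi$ and satisfies $\int\varphi\psi>0$. Let $D_0$ be an integer larger than the length of that interval.

Given integers $j$, $D\ge D_0$ and $L\ge2$, let $\mathcal K$ be the set of multiples $k$ of $D$ with $k2^{-j}\in[1/4,3/4]$. Put
$$\varphi_k(x)=\varphi(2^jx-k),\qquad\nu=\frac n2\,2^{-j}\!\int\varphi,\qquad M=\frac{\nu}{L-1},$$
$$f_z=a+a\ln\Big(1+\sum_{k\in\mathcal K}z_k\varphi_k\Big).$$
For $h\ge0$, the prior $\Pi_h$ takes $z_k=(P_k-M)/(2M)$, where the $P_k$ are independent Poisson variables of mean $M+h\sqrt M$.

Let $\mathbb Q_h$ be the following law. First draw $z$ from $\Pi_h$. Then draw i.i.d. data from (1) with $f=f_z$, uniform design, and $\xi_i+a$ exponential of mean $a$.

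**Proposition 3.** *Let $g\equiv1$, $s>0$, $0\le\eta<\eta_s$, $0<\delta\le(\eta_s-\eta)/6$ and*
$$L=\big\lfloor\tfrac12(\delta\ln n/(2c))^{1/\theta}\big\rfloor.$$
*Suppose that $b\le n^\eta$, that $D_0\le D\le D_0b$, and that $2^j$ is within a fixed power of $\ln n$ of $n^{1/(2s+1)}$.*

*For every interval $J$ of length $n^{-\delta}$ there is a process of law $\mathbb P_J$, satisfying Section 2 with $f\equiv a$, that has the following property. For every $k\in\mathcal K$ with $k2^{-j}\in J$, the laws of $\mathcal D_{j,k}$ under $\mathbb P_J$ and $\mathbb Q_0$ are within total variation distance $n^{-2\delta}$.*

### 5.2. Main results

**Theorem 1.** *Under (3), for every $b\ge1$,*
$$\sup_{f\in B^s_{p,r}(H)}\mathbf R^*(\widehat f_b,f)\le C\rho_n(b).$$

**Theorem 2.** *Assume (3) and $g\equiv1$. Fix $0\le\eta<\eta_s$ and $\beta>2s/(2s+1)$. There is $c_0>0$ such that, for $1\le b\le n^\eta$, every $b$-local rule $\widehat f$ satisfying*
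$$\mathbf R^*(\widehat f,a)\le n^{-\beta} \tag{5}$$
*also satisfies*
$$\sup_{f\in B^s_{p,r}(H)}\mathbf R(\widehat f,f)\ge c_0\,\rho_n(b).$$
*The last risk is computed for i.i.d. data with centred exponential errors of variance $a^2$.*

Condition (5) is a weak form of adaptivity. It holds for some $\beta>2s/(2s+1)$ whenever the rule has maximal risk at most $n^{-2s'/(2s'+1)+o(1)}$ over a ball of radius $H$ and smoothness $s'>s$. This is what we mean by adapting to a smoother ball. In particular $\widehat f_b$ satisfies (5) for such a $\beta$, so Theorems 1 and 2 match.

The restriction on $b$ cannot be dropped.

**Theorem 3.** *Under (3) with $p\ge2$, for every $b\ge1$,*
$$\sup_{f\in B^s_{p,r}(H)}\mathbf R^*(\check f_b,f)\le C\big(n^{-2s/(2s+1)}+b^{-2s}\big).$$

With $b\ge n^{1/(2s+1)}$, the rule $\check f_b$ attains the classical minimax rate for independent data at every smoothness $s'\in[s,N)$. Thus the exponent $\eta_s$ in Theorem 2 is optimal when $p\ge2$ and $s\ge1/2$.

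For $s<1/2$, we do not determine the optimal rate for block lengths between $n^{2s/(2s+1)}$ and $n^{1/(2s+1)}$. Theorem 2 also does not cover estimators that use the time order or the local number of small responses.

## 6. Proofs

Throughout, $C$ is a constant whose value may change from line to line.

### 6.1. Proof of Proposition 1

Write $d=(d_{j,k})_{k\in B}$. For a unit vector $v$, orthonormality gives
$$\mathbb E\langle v,W_1\rangle=\langle v,d\rangle,\qquad\mathbb E\langle v,W_1\rangle^2\le\int_0^1\frac{f^2+\sigma^2}{g}\Big(\sum_kv_k\psi_{j,k}\Big)^2\le\mu^2. \tag{6}$$
For $T=T_{|A|}$, define
$$F^\pm(w)=\max(-T,\min(w,T))\pm\min(w^2/T,T).$$
These functions are $3$-Lipschitz, and
$$F^-(w)\le w\mathbb 1_{\{|w|\le T\}}\le F^+(w),\qquad|F^\pm(w)|\le2\min(|w|,T),\qquad|F^\pm(w)-w|\le2w^2/T.$$

Split $\{1,\dots,n\}$ into residue classes modulo $G$. Each class $R$ has at least $n_*$ elements. Consider the inequalities
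$$\pm\Big(\frac1{|R|}\sum_{i\in R}F^\pm(\langle v,W_i\rangle)-\langle v,d\rangle\Big)\le u\lambda_{|A|}\quad\text{for all }(A,v)\text{ and both signs}. \tag{7}$$

*Independent vectors.* Suppose first that the $W_i$ are independent, and let $|A|=l$. By (6), the bias of each average is at most $2\lambda_l$. By Bernstein's inequality, a one-sided deviation from the mean exceeds $6\lambda_l$ with probability at most $e^{-x_l}$. The number of pairs $(A,v)$ with $|A|=l$ is at most $(5eb_0/l)^l\le(eb_0/l)^{3l}$. Hence (7) with $u=8$ fails with probability at most $2b_0n^{-5}$.

*Mixing vectors.* We discretize, as in [7]. If $\|W_i\|\le n^3$, round each coordinate towards zero to a multiple of $n^{-2}$. Otherwise replace $W_i$ by zero. The resulting vector $W_i'$ has at most $K_0$ nonzero coordinates, so it takes at most $n^{6K_0}$ values.

Apply (2) separately to each value of $W_i'$. This shows that making $W_i'$ independent of its predecessors in $R$ changes their joint law by at most $n^{6K_0}\alpha_G\le\gamma n^{-5}$ in total variation. By induction, $(W'_i)_{i\in R}$ is within $\gamma|R|n^{-5}$ of an independent sequence.

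We have $\mathbb P(\|W_i\|>n^3)\le b_0\mu^2n^{-6}$. Outside these events, rounding changes each average in (7) by at most $3\sqrt{b_0}\,n^{-2}\le\lambda_1/2$. Use this once for the observed sequence and once for the independent one. It follows that, with probability at least $1-Cn^{-4}$, (7) holds with $u=9$ for every class.

On this event, averaging over the classes gives $|\widehat d(A,v)-\langle v,d\rangle|\le9\lambda_{|A|}$ for all $(A,v)$. The definition of $\bar d$ then gives $|\langle v,\bar d-d\rangle|\le18\lambda_{|A|}$. The first claim follows because $\mathcal V_A$ is a $1/2$-net.

The same argument applies to the single function $\phi_{\tau,k}$. Together with $|\widehat c_{\tau,k}|\le T_1$, it proves the second claim. ∎

### 6.2. Proof of Proposition 2

By (6), each $\check d_{j,k}$ has bias at most $\mu^2/\sqrt n$. This gives the first inequality.

Let $V_i=(W_{i,j,k}\mathbb 1_{\{|W_{i,j,k}|\le\sqrt n\}})_k$. We use the standard bound $|\mathrm{Cov}(U,U')|\le4\alpha_m\|U\|_\infty\|U'\|_\infty$ for variables separated by a time gap $m$ (see [21]). Note that $\alpha_G\le\gamma n^{-11}$.

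*The expectation.* We use the random sign argument of [21, Chapter 1]. For any vector $\epsilon$ of signs, $|\langle\epsilon,V_i\rangle|\le C2^{j/2}(1+|\xi_i|)$. Conditionally on the error sequence $\xi$, the design keeps its law. Apply the covariance bound conditionally, and average over independent uniform signs. With $\alpha_0=1$, we obtain
$$\mathbb E\sum_k\mathbb V(\check d_{j,k}\mid\xi)\le\frac{C2^j}{n^2}\sum_{i,i'}\alpha_{|i-i'|}\,\mathbb E\big[(1+|\xi_i|)(1+|\xi_{i'}|)\big]\le\frac{C2^j}{n}.$$

The variable $\mathbb E(V_{i,k}\mid\xi)$ is a function of $\xi_i$. It is bounded both by $C2^{-j/2}(1+|\xi_i|)$ and by $\sqrt n$. Its autocovariance at lag $m$ is therefore at most $\min(C2^{-j},4n\alpha_m)$ in absolute value. Splitting the lags at $G$ gives $\sum_k\mathbb V(\mathbb E(\check d_{j,k}\mid\xi))\le CG/n$. The bound on $\mathbb ES_j$ follows.

*The variance.* Put $U_i=V_i-\mathbb EV_i$. Since $V_i$ has at most $K_0$ nonzero coordinates,
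$$\|U_i\|^2\le Cn,\qquad\mathbb E\langle v,U_i\rangle^2\le K_0\mu^2\|v\|^2 .$$
Thus $\mathbb E\|U_i\|^4\le Cn2^j$. Also, each matrix $\mathbb E(U_iU_{i'}^{\top})$ has bounded operator norm, so its squared Frobenius norm is at most $C2^j$. Expand
$$\mathbb V\Big(\big\|\sum_iU_i\big\|^2\Big)=\sum_{i_1,\dots,i_4}\mathrm{Cov}\big(\langle U_{i_1},U_{i_2}\rangle,\langle U_{i_3},U_{i_4}\rangle\big).$$
Order the four times and cut them into groups at every gap of length at least $G$. By the covariance bound applied to coordinates, treating the groups as independent changes the whole sum by at most $Cn^4\cdot4^j\cdot n^2\alpha_G\le C$.

After this replacement, terms with a singleton group vanish. There are $O(nG^3)$ terms with one group, each at most $Cn2^j$. There are $O(n^2G^2)$ terms with two groups of two. Each of these is zero or a Frobenius inner product of two cross-covariance matrices, so it is at most $C2^j$. The total is at most $CG^3n^22^j$. Dividing by $n^4$ completes the proof. ∎

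### 6.3. Proof of Proposition 3

We may assume that $J$ contains a point $k2^{-j}$ with $k\in\mathcal K$. Write $\mathrm{TV}$ for total variation and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le\mathrm{Hel}$, and that $\mathrm{Hel}^2$ is jointly convex and subadditive over products. We need three further facts.

- **(F1)** $\mathrm{TV}(\mathrm{Bin}(m,w),\mathrm{Poi}(mw))\le w$ (see [3]). Hence an i.i.d. sample restricted to a set of probability $w$ is within $w$ of the Poisson process with the same mean measure.
- **(F2)** $\mathrm{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, by direct computation of the Hellinger distance.
- **(F3)** Let $S$ be a sum of independent centred variables $\zeta_i$ with finite fourth moments. Then $S$ can be coupled with a centred normal variable $S'$ of the same variance so that $\mathbb E(S-S')^2\le C\sum_i\mathbb E\zeta_i^4/\mathbb V(S)$, where $C$ is universal (see [20]).

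**Step 1: the process.** Let $\mathcal K_1$ consist of the $l\in\mathcal K$ with $l2^{-j}$ within distance $n^{-\delta}$ of $J$. Then $|\mathcal K_1|\asymp n^{-\delta}2^j/D$. Put
$$p_l=\varphi_l\Big/\!\int\varphi_l,\qquad\pi_0=|\mathcal K_1|\nu/n\le Cn^{-\delta}.$$
By continuity, there is $\pi\le2\pi_0/L$ with $L\pi(1-\pi)^{L-1}=\pi_0$.

Let $(\epsilon_i)_{i\in\mathbb Z}$ be i.i.d. Bernoulli variables of parameter $\pi$. A *burst* starts at time $i$ if $\epsilon_i=1$ and $\epsilon_{i-1}=\dots=\epsilon_{i-L+1}=0$. It occupies the times $i,\dots,i+L-1$, and it receives an independent type, uniform on $\mathcal K_1$. Bursts are disjoint, and a given time belongs to a burst with probability $\pi_0$.

Given the bursts and their types, draw the $X_i$ independently. During a burst of type $l$, use the density $p_l$. At all other times, use the background density
$$\Big(1-\tfrac12\sum_{l\in\mathcal K_1}\varphi_l\Big)\Big/(1-\pi_0).$$
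The design is stationary. Its marginal is uniform, because $\pi_0p_l/|\mathcal K_1|=\varphi_l/2$. Let the $Y_i$ be i.i.d. exponential of mean $a$, independent of the design. This is model (1) with $f\equiv a$ and error variance $a^2\le\sigma^2$.

By construction, $\alpha_m=0$ for $m\ge2L$. Setting $\epsilon_i=0$ for all $i\le0$ makes $(Z_i)_{i\ge1}$ independent of the past, and changes it with probability at most $2L\pi$. Hence, for $1\le m<2L$,
$$\alpha_m\le4\pi_0\le\gamma n^{-\delta/2}\le\gamma e^{-c(2L)^\theta}.$$
So (2) holds.

**Step 2: Poisson approximation.** Fix $k\in\mathcal K$ with $k2^{-j}\in J$. Choose an interval $I$ of length at most $Cb2^{-j}$ containing the supports of the $\psi_{j,l}$ with $|l-k|<b$. Enlarge it, if necessary, so that it contains every support of a $\varphi_l$, $l\in\mathcal K$, that it meets. Let $\mathcal K_I$ index these bumps. Then $\mathcal K_I\subseteq\mathcal K_1$ and
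$$|\mathcal K_I|\le C_1b/D, \tag{8}$$
where $C_1$ depends only on the basis.

A burst has its type in $\mathcal K_I$ with probability at most $w=Cb2^{-j}n^\delta$. A background point falls in $I$ with probability at most $w$. At most two bursts are cut by the ends of $\{1,\dots,n\}$, and they contribute to $I$ with probability at most $2w$.

Let $N_1$ be the number of complete bursts and $N_2$ the number of background times. Both are sums of $2L$-dependent indicators, so their variances are at most $CL$ times their means. Consequently,
$$\mathbb E|N_1-n\pi_0/L|\le C\sqrt{n\pi_0},\qquad\mathbb E|N_2-n(1-\pi_0)|\le C\sqrt{nL}.$$
Condition on $(\epsilon_i)$ and apply (F1) to the burst types and to the background points. Then use (F2) to replace $N_1$ and $N_2$ by $n\pi_0/L$ and $n(1-\pi_0)$.

With a total error at most $C\sqrt{wL}$, the unordered design points in $I$ are thus the union of the following independent parts:

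- a Poisson process of intensity $n(1-\sum_{l\in\mathcal K_I}\varphi_l)$;
- for each $l\in\mathcal K_I$, a sample from $p_l$ of size $U_l+\mathrm{Poi}(\nu)$, where $U_l\sim L\cdot\mathrm{Poi}(\nu/L)$ and the two summands are independent.

Here we have split the background intensity using $n\varphi_l/2=\nu p_l$.

**Step 3: bursts resemble a random intensity.** This step is a quantitative form of the classical ambiguity between clustering and heterogeneity [4].

Let $P_l\sim\mathrm{Poi}(M)$ and, given $P_l$, let $U_l'\sim\mathrm{Poi}((L-1)P_l)$. Both $U_l$ and $U'_l$ have mean $\nu$ and variance $\nu L$. Each is a sum of $\lceil\nu/L\rceil$ i.i.d. variables with fourth moments at most $CL^4$. By (F3) and the triangle inequality, they can be coupled so that $\mathbb E(U_l-U_l')^2\le CL^2$.

For $P\sim\mathrm{Poi}(\nu)$,
$$\mathrm{Hel}^2(P,P+1)=\mathbb E\big(1-\sqrt{P/\nu}\big)^2\le1/\nu.$$
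A shift by an integer $m$ therefore costs at most $m^2/\nu$ in squared Hellinger distance. By convexity and subadditivity, replacing every $U_l$ by $U_l'$ costs at most $CL\sqrt{b/\nu}$ in total variation.

Put $z_l=(P_l-M)/(2M)$, as under $\Pi_0$. Given $z$, the sample from $p_l$ now has a Poisson size of mean $2\nu(1+z_l)$. Restoring the responses, the pairs $(X_i,Y_i)$ with $X_i\in I$ form a Poisson process of intensity
$$\frac na\Big(1+\sum_lz_l\varphi_l(x)\Big)e^{-y/a}\,\mathbb 1_{\{y>0\}}. \tag{9}$$

Now consider $\mathbb Q_0$. Given $z$, each response is $u(X_i)$ plus an exponential variable of mean $a$, where $u=a\ln(1+\sum_lz_l\varphi_l)$. By (F1), the pairs with $X_i\in I$ are within $|I|$ of a Poisson process of intensity
$$\frac na\,e^{-(y-u(x))/a}\,\mathbb 1_{\{y>u(x)\}}=\frac na\Big(1+\sum_lz_l\varphi_l(x)\Big)e^{-y/a}\,\mathbb 1_{\{y>u(x)\}}. \tag{10}$$
The intensities (9) and (10) differ only between $y=0$ and $y=u(x)$.

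**Step 4: the local data do not detect this difference.** Put $\varepsilon=\ln n/\sqrt M$ and $y_0=1/\ln n$. Since $\nu=n^{2s/(2s+1)+o(1)}$, Poisson tail bounds give $\max_l|z_l|\le\varepsilon$ except with probability smaller than every power of $1/n$. Fix such a $z$. Then $|u|\le2a\varepsilon<y_0/2$.

Let $\Psi(x)=(\psi_{j,l}(x))_{|l-k|<b}$. The local data are determined by the points with $|y|>y_0$ and by the vector $\sum y\Psi(x)$, summed over all points.

Couple (9) and (10) so that they share their points above $2a\varepsilon$, with the remaining points independent of the shared ones. Let $\Delta$ be the difference between the two vectors $\sum y\Psi(x)$. In either process, the unshared points contribute to each coordinate a variable with mean $O(n\varepsilon^22^{-j/2})$ and variance $O(n\varepsilon^3)$. Hence
$$\mathbb E\|\Delta\|^2\le Cbn(\nu\varepsilon^4+\varepsilon^3)\le n^{1+o(1)}\,b/\nu. \tag{11}$$

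Fix a density $\chi$, supported on $[1/2,1]$, whose square root is Lipschitz on $\mathbb R$. For a small constant $c'>0$, the shared intensity dominates $c'n\chi(y/y_0)$. The shared process therefore contains an independent component with points $(x_i,y_0V_i)$. Here $(x_i)$ is a Poisson process of intensity $c'ny_0$ on $I$, and the $V_i$ are i.i.d. with density $\chi$.

Let $\Gamma=\sum_i\Psi(x_i)\Psi(x_i)^\top$. Orthonormality gives $\mathbb E\Gamma=c'ny_0\,\mathrm{Id}$. In Frobenius norm,
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2=c'ny_0\int\|\Psi\|^4\le Cny_0b2^j.$$
So the least eigenvalue of $\Gamma$ is at least $c'ny_0/2$, except with probability at most $Cb/(\nu y_0)$.

Suppose this eigenvalue bound holds, and condition on everything except the $V_i$. Adding $\Delta$ to $\sum y\Psi(x)$ has the same effect as shifting each $V_i$ by
$$e_i=\Psi(x_i)^\top\Gamma^{-1}\Delta/y_0 .$$
These shifts satisfy
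$$\sum_ie_i^2=\frac{\Delta^\top\Gamma^{-1}\Delta}{y_0^2}\le\frac{C\|\Delta\|^2}{ny_0^3}.$$
Shifting $\chi$ by $e_i$ costs at most $e_i^2\int((\sqrt\chi)')^2$ in squared Hellinger distance. The two processes have the same points with $|y|>y_0$. Hence the conditional laws of the local data are within $C\|\Delta\|/\sqrt{ny_0^3}$ in total variation. By (11), the expectation of this bound is at most $n^{o(1)}\sqrt{b/\nu}$.

Adding the errors from Steps 2–4 gives
$$n^{o(1)}\Big(\sqrt{b2^{-j}n^\delta}+\sqrt{b/\nu}\Big)\le n^{-(\eta_s-\eta-\delta)/2+o(1)}\le n^{-2\delta}.$$
This proves Proposition 3. ∎

### 6.4. Proof of Theorem 1

*An oracle inequality.* Fix a block $B$ with true coefficients $d$, and work on the event of Proposition 1. Write $w_A=36\lambda_{|A|}$. For any $A\subseteq B$, the definition of $\widehat A$ gives
$$\|\bar d_{A\setminus\widehat A}\|^2+3w_{\widehat A}^2\le\|\bar d_{\widehat A\setminus A}\|^2+3w_A^2\le2\|d_{B\setminus A}\|^2+2w_{\widehat A}^2+3w_A^2.$$
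The squared error on $B$ is therefore at most
$$w_{\widehat A}^2+\|d_{B\setminus A}\|^2+2\|\bar d_{A\setminus\widehat A}\|^2+2w_A^2\le5\|d_{B\setminus A}\|^2+8w_A^2. \tag{12}$$
Comparison with $z=0$ in the definition of $\bar d$ shows that $\|\bar d\|\le Cn$ always. There are at most $2n$ blocks, so the exceptional events contribute at most $C/n$ to the MISE.

Put $\lambda^2=\ln n/n_*$. In (12), take $A=\emptyset$ when $\|d_B\|\le\lambda$, and optimize over $A$ otherwise. The sum over all blocks is then at most $C(\Sigma_1+\Sigma_2)$, where
$$\Sigma_1=\sum_B\min_{A\subseteq B}\Big(\|d_{B\setminus A}\|^2+\frac{|A|\ln(eb_0/|A|)}{n_*}\Big),\qquad\Sigma_2=\sum_B\min(\|d_B\|^2,\lambda^2).$$
The penalty in $\Sigma_1$ is zero for $A=\emptyset$.

Let $q=\min(p,2)$ and $\omega=q(s+1/2)-1>0$. The Besov condition, with Hölder's inequality when $p>2$, gives
$$\sum_k|d_{j,k}|^q\le C2^{-j\omega}. \tag{13}$$

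*Upper bound for $\Sigma_1$.* Choose $j_2$ with $2^{j_2}\asymp n_*^{1/(2s+1)}$. For $j\le j_2$, take $A=B$. These levels contribute at most $C(2^{j_2}+b_0\ln n)/n_*$.

For $j=j_2+i$ with $i\ge1$, take $A=\{k\in B:|d_{j,k}|>n_*^{-1/2}\}$. By (13), at most $C2^{j_2-i\omega}$ coefficients of this level are selected, and the others have sum of squares at most $C2^{j_2-i\omega}/n_*$. Apply the inequality $l\ln(eb_0/l)\le lx+b_0e^{-x}$ with $x=2i$. The level then contributes at most
$$\frac C{n_*}\Big(i2^{j_2-i\omega}+(2^{j_2+i}+b_0)e^{-2i}\Big).$$
Summing over $i$ gives $\Sigma_1\le Cn_*^{-2s/(2s+1)}$.

*Upper bound for $\Sigma_2$.* Level $j$ has at most $2^j/b_0+1$ blocks, and $\|d_B\|\le\|d_B\|_{\ell^q}$. By (13), it contributes at most
$$\lambda^2+C\min\big(2^j\lambda^2/b_0,\ \lambda^{2-q}2^{-j\omega}\big).$$
The two terms in the minimum agree when $2^j=(b_0^{2/q}\lambda^{-2})^{1/(2s+1)}$. Summing the two geometric series gives
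$$\Sigma_2\le C\lambda^2\ln n+C(\lambda^2b_0^{-\kappa})^{2s/(2s+1)}.$$

*Remaining terms.* The scaling coefficients contribute at most $C\lambda^2$. The levels above $j_1$ contribute at most $C2^{-2j_1\omega/q}$. This is negligible, since (3) implies $2\omega/q>2s/(2s+1)$.

The MISE is thus at most $C\rho_n(b_0)$. Finally, $\kappa>1/2$ gives $\rho_n(b_0)\le C\rho_n(b)$. ∎

### 6.5. Proof of Theorem 2

*Choice of parameters.* Let
$$\delta=\min\Big(\frac{\eta_s-\eta}6,\ \frac13\Big(\beta-\frac{2s}{2s+1}\Big)\Big),$$
and take $L$ as in Proposition 3. Put $D=D_0b$ if $p<2$ and $b^\kappa\le\ln n$, and $D=D_0$ otherwise. With $C_1$ as in (8), set
$$h^2=\frac{\delta D\ln n}{C_1b}.$$
Let $j$ be the largest integer such that
$$2^{j(2s+1)}\le c_1\frac{nD^{2/p}}{(1+h)^2L},$$
where $c_1$ is a small constant fixed below. Since $D\le D_0\ln^2n$ and $h^2\le C\ln n$, Proposition 3 applies.

Put $\zeta=(1+h)/(2\sqrt M)$, so that $\zeta^2\asymp(1+h)^2L2^j/n$. For both choices of $D$,
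$$|\mathcal K|\,2^{-j}\zeta^2\asymp\Big(\frac{(1+h)^2L}{n}\Big)^{2s/(2s+1)}D^{\frac2{p(2s+1)}-1}\asymp\rho_n(b). \tag{14}$$

*The prior is mostly carried by the ball.* Under $\Pi_h$, we have $\max_k|z_k|\le\ln n/\sqrt M$ with probability tending to one. On this event, $|f_z|\le C_*$. Also, $f_z-a$ is a sum of disjointly supported functions $F_k(2^jx-k)$, where $F_k=a\ln(1+z_k\varphi)$ satisfies $\|F_k\|_{C^N}\le C|z_k|$.

Use Hölder's inequality at levels $j'\le j$, and Taylor's formula with the vanishing moments at levels $j'>j$. This gives
$$2^{j'(s+1/2-1/p)}\|d_{j'}(f_z)\|_{\ell^p}\le C2^{j(s-1/p)}\|z\|_{\ell^p}\min\big(2^{(j'-j)s},\,2^{-(j'-j)(N-s)}\big).$$
The scaling coefficients of $f_z-a$ are bounded in the same way as the coarse levels. Hence
$$\|f_z-a\|_{s,p,r}\le C2^{j(s-1/p)}\|z\|_{\ell^p}.$$

We have $\mathbb E|z_k|^p\le C\zeta^p$. By Markov's inequality, the last bound is at most $C2^{js}D^{-1/p}\zeta\le C\sqrt{c_1}$ with probability at least $0.99$. The constant $C$ here does not depend on $c_1$, so we may choose $c_1$ to make $C\sqrt{c_1}\le H/2$.

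We obtain an event $\Omega$, with $\Pi_h(\Omega)\ge0.98$, on which $f_z\in B^s_{p,r}(H)$ and $\max_k|z_k|\le\ln n/\sqrt M$.

*Size of the coefficients.* For $k\in\mathcal K$,
$$d_{j,k}(f_z)=a2^{-j/2}\Big(z_k\int\varphi\psi+O(z_k^2)\Big).$$
On $\Omega\cap\{z_k\ge\zeta\}$ this is at least $2t$, where $t=\frac a4\big(\int\varphi\psi\big)2^{-j/2}\zeta$. By the central limit theorem, $\Pi_h(z_k\ge\zeta)$ tends to the probability that a standard normal variable exceeds $1$. It is therefore at least $0.15$ for large $n$.

Let $E_k=\{|\int\widehat f\psi_{j,k}|>t\}$. This event is determined by $\mathcal D_{j,k}$.

*First case: $\mathbb Q_h(E_k)\le0.1$ for at least half of the $k\in\mathcal K$.* For each such $k$, the event $\Omega\cap\{z_k\ge\zeta\}\cap E_k^c$ has probability at least $0.03$. On it, the error in coefficient $(j,k)$ is at least $t$. Bessel's inequality and (14) give
$$\sup_{f\in B^s_{p,r}(H)}\mathbf R(\widehat f,f)\ge0.015\,|\mathcal K|t^2\ge c_0\rho_n(b).$$

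*Second case: $\mathbb Q_h(E_k)>0.1$ for at least half of the $k\in\mathcal K$.* We show that this contradicts (5), by a change of measure as in [8, 10].

Some interval $J$ of length $n^{-\delta}$ contains $k2^{-j}$ for at least $n^{-\delta}|\mathcal K|/4$ of these indices. Fix one of them, and take $I$ as in Section 6.3. Given $z$, the law of $\mathcal D_{j,k}$ depends only on $(z_l)_{l\in\mathcal K_I}$.

The likelihood ratio of $\mathrm{Poi}(M+h\sqrt M)$ with respect to $\mathrm{Poi}(M)$ has second moment $e^{h^2}$. By the Cauchy–Schwarz inequality and (8),
$$0.01\le\mathbb Q_h(E_k)^2\le e^{h^2|\mathcal K_I|}\,\mathbb Q_0(E_k)\le n^\delta\,\mathbb Q_0(E_k).$$
Proposition 3 now yields
$$\mathbb P_J(E_k)\ge0.01\,n^{-\delta}-n^{-2\delta}\ge0.005\,n^{-\delta}.$$
Under $\mathbb P_J$ the regression function is constant, so all its wavelet coefficients vanish. Consequently,
$$\mathbf R^*(\widehat f,a)\ge\frac{n^{-2\delta}|\mathcal K|t^2}{800}\ge C^{-1}n^{-2\delta-2s/(2s+1)}>n^{-\beta}.$$
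This contradicts (5), so the first case holds. ∎

### 6.6. Proof of Theorem 3

Consider a level with $2^j\le\min(b,2^{j_1})$, and suppose first that $S_j\le2v_j$. If the level is kept, then $\|d_j\|^2\ge2v_j$ and the squared error is at most $2v_j$. If it is discarded, then $\|d_j\|^2\le18v_j$. In both cases the squared error is at most $\min(\|d_j\|^2,18v_j)$.

If $S_j>2v_j$, the squared error is at most $9S_j$. Since $\mathbb ES_j\le v_j$, Proposition 2 gives
$$\mathbb E\big(S_j\mathbb 1_{\{S_j>2v_j\}}\big)\le\frac{2\mathbb V(S_j)}{v_j}\le\frac{CG^3}{n}.$$

For $p\ge2$ we have $\|d_j\|^2\le C2^{-2js}$. Adding the scaling coefficients and the omitted levels, we obtain
$$\mathbf R^*(\check f_b,f)\le C\sum_{j\ge\tau}\min\Big(2^{-2js},\frac{2^j}n\Big)+\frac{CG^3\ln n}{n}+C\min(b,2^{j_1})^{-2s}.$$
The right-hand side is at most $C(n^{-2s/(2s+1)}+b^{-2s})$. ∎

## References

[1] N. Asin and J. Johannes, *Adaptive non-parametric estimation in the presence of dependence*, arXiv:1602.00531 (2016).

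[2] Y. Baraud, F. Comte and G. Viennet, *Model selection for (auto-)regression with dependent data*, ESAIM: Probability and Statistics, 5 (2001), 33-49.

[3] A. D. Barbour and P. Hall, *On the rate of Poisson convergence*, Mathematical Proceedings of the Cambridge Philosophical Society, 95 (1984), 473-480.

[4] M. S. Bartlett, *The spectral analysis of two-dimensional point processes*, Biometrika, 51 (1964), 299-311.

[5] K. Bertin, L. Fermín and M. Padrino, *Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density*, arXiv:2611.37593 (2026).

[6] L. Birgé and P. Massart, *Gaussian model selection*, Journal of the European Mathematical Society, 3 (2001), 203-268.

[7] R. C. Bradley, *Approximation theorems for strongly mixing random variables*, Michigan Mathematical Journal, 30 (1983), 69-81.

[8] L. D. Brown and M. G. Low, *A constrained risk inequality with applications to nonparametric functional estimation*, The Annals of Statistics, 24 (1996), 2524-2535.

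[9] T. Cai, *Adaptive wavelet estimation: a block thresholding and oracle inequality approach*, The Annals of Statistics, 27 (1999), 898-924.

[10] T. Cai, *On information pooling, adaptability and superefficiency in nonparametric function estimation*, Journal of Multivariate Analysis, 99 (2008), 421-436.

[11] E. Caron Parte, J. Dedecker and B. Michel, *Choosing the penalty in nonparametric regression: short and long-range dependence*, arXiv:2609.29231 (2026).

[12] C. Chesneau, *Adaptive wavelet regression in random design and general errors with weakly dependent data*, Acta Universitatis Apulensis, 29 (2012), 65-84.

[13] C. Chesneau, *On the adaptive wavelet estimation of a multidimensional regression function under α-mixing dependence: Beyond the standard assumptions on the noise*, Commentationes Mathematicae Universitatis Carolinae, 54 (2013), 527-556.

[14] A. Cohen, I. Daubechies and P. Vial, *Wavelets on the interval and fast wavelet transforms*, Applied and Computational Harmonic Analysis, 1 (1993), 54-81.

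[15] B. Delyon and A. Juditsky, *On minimax wavelet estimators*, Applied and Computational Harmonic Analysis, 3 (1996), 215-228.

[16] G. Kerkyacharian, D. Picard and K. Tribouley, *$L^p$ adaptive density estimation*, Bernoulli, 2 (1996), 229-247.

[17] A. Lovas and M. Tukora, *Robust nonparametric methods for α-mixing sequences via median-of-means*, arXiv:2610.15974 (2026).

[18] G. Lugosi and S. Mendelson, *Robust multivariate mean estimation: the optimality of trimmed mean*, The Annals of Statistics, 49 (2021), 393-410.

[19] F. Merlevède, M. Peligrad and E. Rio, *Bernstein inequality and moderate deviations under strong mixing conditions*, High Dimensional Probability V, IMS Collections, 5 (2009), 273-292.

[20] E. Rio, *Upper bounds for minimal distances in the central limit theorem*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 45 (2009), 802-817.

[21] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin, 2017.
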